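# Undecidability of the Forward Stability of Stationary Iteration for Singular Systems

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Error bounds for stationary iteration on a singular system $Ax=b$ allow rounding errors to accumulate in null($A$), but do not say when this happens. We show that no algorithm can say. Consider the Gauss-Seidel method started from zero, in binary arithmetic with rounding to nearest and left-to-right summation, as the unit roundoff $u$ tends to zero. It is undecidable whether some iterate comes within $O(u)$ of the exact limit, and whether the computed limit tends to the exact one. This holds for symmetric positive semidefinite matrices with unit diagonal, property A and nullity two, on which the exact iteration converges as fast as we please. The reason is that rounding errors in a null space of dimension $r$ can simulate any machine with $r$ counters. We also determine how slowly the error can grow, for an exactly stored, semiconvergent, triangular splitting started at a rounded rational solution with no zero component. Either the error stays $O(u)$ forever or, for infinitely many precisions, it reaches order $\min(um^{1/r},1)$ within $m$ iterations. The exponent is sharp for every $r$. The two cases can be distinguished algorithmically for $r=1$, but not for any $r\ge2$.

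## 1. INTRODUCTION

When a stationary iterative method is applied to a singular system, such as one arising from a Markov chain or a Neumann problem, nothing damps the errors that fall in null($A$). Keller [9] observed that these errors can add up from one iteration to the next. Higham and Knight [7] made the observation quantitative, following work on the nonsingular case in [6, 14]. They showed that, while the iterates remain bounded, rounding contributes at most

$$(C_1+C_2m)u \tag{1.1}$$

to the error after $m$ iterations. Here $u$ is the unit roundoff, and the term $C_2mu$ comes from null($A$). This term is visible in one of their experiments and not in the other. One would like a criterion that tells from the data whether the accumulation takes place, and a description of its rate when it does.

Upper bounds such as (1.1) cannot settle these questions, because they use only the sizes of the rounding errors. The same is true of recent bounds for mixed precision iterations [15]. The instability of the Kaczmarz method analyzed in [2] has a different cause, namely slow convergence. We study the rounding errors that binary floating point arithmetic actually commits, and obtain three results.

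1. *Forward stability is undecidable.* This holds for the Gauss-Seidel method, with left-to-right summation, on symmetric positive semidefinite matrices with unit diagonal, property A and any fixed nullity $r\ge2$. These matrices belong to the class singled out in [7, Section 7]. In our examples the computed iteration converges in every sufficiently high precision. Its limit is within $nu$ of the exact limit if a given machine halts, and at distance about $1/16$ if it does not (Theorem 6.1).

2. *The nullity determines the slowest possible growth.* Suppose that the splitting is triangular, semiconvergent and stored exactly, and that we start at the rounded value of a rational solution with no zero component. If the error does not stay $O(u)$, then for infinitely many precisions it reaches order $\min(um^{1/r},1)$ within $m$ iterations (Theorem 3.2). This rate is attained for every $r$ (Theorem 6.3).

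3. *Nullity one is decidable.* Under the assumptions in 2, if $r=1$ then the error is eventually the sum of a periodic sequence and a linear one, for a number of iterations of order $1/u$. The slope can be computed (Theorem 3.3).

It is known that rounding can make linear maps compute. Demonstrations are given in [4, 12], and Hwang et al. [8] prove that floating point additions and multiplications suffice to represent arbitrary functions of floating point inputs. Baier et al. [1] show that reachability for linear recurrences with fixed point rounding is PSPACE-complete when no eigenvalue has modulus 1. The work closest to ours is that of Lefaucheux, Ouaknine, Purser, and Sharifi [10], who simulate a two-counter machine to prove that reachability is undecidable under floating point rounding. They fix the precision and store the counters in the exponents of numbers that grow without bound, and they require neither symmetry nor convergence of the exact recurrence. Here the exact iteration converges rapidly and the computed iterates stay bounded. The counters have to be stored in the rounding errors themselves, by a single system that works in all sufficiently high precisions.

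Section 2 specifies the arithmetic and the notions of stability. Section 3 derives the growth laws. In Section 4 we express a counter machine as a recurrence of rounded products, and in Section 5 we realize this recurrence with a symmetric matrix. The consequences for the Gauss-Seidel, Jacobi, and Richardson iterations are drawn in Section 6. Section 7 gives a $6\times6$ example.

Our main tool is the *counter machine*. It has states $1,\dots,s_{\max}$, some of which are halting states, and $r$ counters holding nonnegative integers. In a nonhalting state $s$ it reads the pattern $o\in\{0,1\}^r$, where $o_i=1$ if counter $i$ is zero. It then moves to a state $s^+(s,o)$ and adds $d(s,o)\in\{-1,0,1\}^r$ to the counters, where $d_i\ge0$ if $o_i=1$. The run $(s_k,c_k)$, $k\ge0$, starts from $s_0=1$, $c_0=0$. We use two results of Minsky [11, Chapter 14]. First, no algorithm decides whether a two-counter machine halts. Second, a three-counter machine can be effectively simulated by a two-counter machine, which represents counter values $a,b,c$ by holding $2^a3^b5^c$ in its first counter.

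## 2. BACKGROUND AND DEFINITIONS

We use binary floating point arithmetic with a $t$-bit significand, an unbounded exponent range, and rounding to nearest with ties to even. Thus $u=2^{-t}$. A *dyadic* number is a rational whose denominator is a power of two; it is stored exactly for all large $t$. An unsubscripted norm is the $\infty$-norm.

Let $A=M-N\in\mathbb R^{n\times n}$, where $M$ is nonsingular and lower triangular. One sweep $y\mapsto y'$ of the iteration $Mx_{m+1}=Nx_m+b$ is computed as

$$y_i'=\Big(b_i+\sum_j n_{ij}y_j-\sum_{j<i}m_{ij}y_j'\Big)\Big/m_{ii},\qquad i=1,\dots,n. \tag{2.1}$$

The entry $b_i$ is rounded on input, and terms with zero coefficients are omitted. The sum is accumulated from left to right, beginning with $b_i$. The computed iterates are denoted by $\widehat x_m$.

We assume that $G=M^{-1}N$ is semiconvergent, that is, $\lim_m G^m$ exists. Let $E=(I-G)^D(I-G)$ be the projector onto range($I-G$) along null($A$), where the superscript denotes the Drazin inverse. Then $E$ commutes with $G$, and [7, Sections 2 and 4]

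$$(G-I)E=G-I,\qquad \sum_{i\ge0}\|G^iE\|<\infty. \tag{2.2}$$

We call $(M,N,b,x)$ an *admissible problem* if, in addition, $M$ and $N$ are dyadic and $x$ is a rational solution of $Ax=b$ with no zero component. We write $r$ for the nullity of $A$. Three properties are of interest, each for fixed data as $t\to\infty$.

- **(S1)** With $\widehat x_0=fl(x)$, we have $\sup_m\|\widehat x_m-x\|=O(u)$.
- **(S2)** With $\widehat x_0=0$, we have $\inf_m\|\widehat x_m-x\|=O(u)$.
- **(S3)** With $\widehat x_0=0$, we have $\limsup_m\|\widehat x_m-x\|\to0$.

In (S2) and (S3), $x$ is understood to be the limit of the exact iteration from zero.

Property (S1) says that the rounding errors do not accumulate. Starting at the solution, as in the second experiment of [7], isolates them from the error of the exact iteration. Property (S3) says that raising the precision eventually gives the right limit. Property (S2) is necessary if some stopping rule is to achieve normwise forward stability in the sense of [7, (3.9)], namely

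$$\|x-\widehat x\|\le c_nu\,\|(I-G)^DM^{-1}\|\,\|A\|\,\|x\|. \tag{2.3}$$

## 3. GROWTH OF THE ERROR

We first show that the error, measured in units of $u$, obeys one of finitely many recurrences that do not otherwise depend on the precision.

LEMMA 3.1. *For an admissible problem one can compute positive integers $\tau,D,Q,K$, a finite set $\mathcal L$ of rational linear forms and, for each residue $j$ modulo $\tau$, a vector $z_0^{(j)}\in D^{-1}\mathbb Z^n$ and a map $\Phi_j$ of $D^{-1}\mathbb Z^n$ into itself, with the following properties.*

*(i) There is a $\delta>0$ such that, for all large $t\equiv j \pmod\tau$, we have $fl(x)=x+uz_0^{(j)}$, and a computed sweep takes each floating point vector $x+uz$ with $z\in D^{-1}\mathbb Z^n$ and $u\|z\|\le\delta$ to $x+u\Phi_j(z)$.*

*(ii) $\|\Phi_j(z)-Gz\|\le K$ for all $z$.*

*(iii) Let $\lambda$ belong to $\Lambda=Q\mathbb Z^n\cap\mathrm{null}(A)$. If $\operatorname{sign}(\ell(\lambda))\,\ell(z)>K$ for every $\ell\in\mathcal L$ with $\ell(\lambda)\ne0$, then $\Phi_j(z+\lambda)=\Phi_j(z)+\lambda$.*

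*The set $\mathcal L$ is empty if no operation in the exact sweep at $x$ has a result of the form $\pm2^e$, $e\in\mathbb Z$.*

Proof. Let $a$ range over the entries $b_i$ and the results of the operations in (2.1), and let $\bar a$ be the exact value of $a$ when $y=x$.

Suppose that $2^e\le|\bar a|<2^{e+1}$, and put $g_a=2^{e+1}$. In a neighborhood of $\bar a$ that is independent of $t$, the floating point numbers are the multiples of $g_au$. The one exception is that, if $|\bar a|=2^e$, they are the multiples of $g_au/2$ on the side nearer to zero. In this neighborhood

$$fl(\bar a+uw)=\bar a+uR_a(w),\qquad R_a(w)=g\operatorname{round}\Big(\frac{2^t\bar a+w}{g}\Big)-2^t\bar a .$$

Here round denotes the nearest integer with ties to even, and $g=g_a$, except that $g=g_a/2$ on the side just mentioned. We have $|R_a(w)-w|\le g_a/2$. Also

$$R_a(w+w')=R_a(w)+w'\qquad(w'\in2g_a\mathbb Z), \tag{3.1}$$

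provided, when $|\bar a|=2^e$, that $w$ and $w+w'$ have the same sign. The function $R_a$ depends on $t$ only through $2^t\bar a$ modulo $2g_a$. Since the $\bar a$ are rational, these residues are eventually periodic in $t$, with a computable common period $\tau$.

No product or quotient in the sweep has exact value zero, because $x$ has no zero component. Hence if $\bar a=0$, then $a$ is either a zero entry of $b$ or a sum in which two operands with nonzero exact values cancel. When the computed operands are close to their exact values, such a sum is exact by Sterbenz's lemma [5, Theorem 2.5]. For these $a$ we put $R_a(w)=w$.

Now fix $j$ and $z$. Assign the deviation $z_i$ to the input $y_i$, and $R_a(0)$ to an entry $a$ of $b$. For each operation in turn, with result $a$, let $w_a$ be obtained by applying the same addition, subtraction, or scaling to the deviations of its operands. Assign to $a$ the deviation $R_a(w_a)$. Let $\Phi_j(z)$ be the vector of deviations of the outputs. These have exact values $x_i\ne0$, so their deviations lie in $D^{-1}\mathbb Z$ for a suitable $D$. Let $z_0^{(j)}$ consist of the numbers $R_a(0)$ for the outputs $a$.

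Let $\ell_a(z)$ be the linear form obtained in place of $w_a$ when all roundings are omitted. By induction $|w_a-\ell_a(z)|$ has a computable bound independent of $z$. The forms of the outputs are the rows of $G$. We can therefore choose $K$ so that (ii) holds and $|w_a-\ell_a(z)|\le K$ for all $a$. If $\delta$ is small and $t$ is large, all quantities stay in the neighborhoods used above, which proves (i).

Finally, choose $Q$ so that $\ell_a(Q\mathbb Z^n)\subset2g_a\mathbb Z$ whenever $\bar a\ne0$. Let $\mathcal L$ consist of the forms of the operations for which $|\bar a|$ is a power of two. Under the hypothesis of (iii), induction using (3.1) shows that replacing $z$ by $z+\lambda$ adds $\ell_a(\lambda)$ to each $w_a$ and to each $R_a(w_a)$. Since $G\lambda=\lambda$, (iii) follows. ∎

For each $j$ consider the *orbit* $z_m=\Phi_j^m(z_0^{(j)})$. For large $t\equiv j$,

$$\widehat x_m=x+uz_m\quad\text{as long as } u\|z_k\|\le\delta\text{ for all }k<m. \tag{3.2}$$

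Write $z_{m+1}=Gz_m+\xi_m$, where $\|\xi_m\|\le K$. Splitting the error as in [7], we have

$$Ez_m=G^mEz_0+\sum_{i<m}G^iE\xi_{m-1-i},\qquad z_{m+1}-z_m=(G-I)Ez_m+\xi_m .$$

By (2.2) both sequences are bounded. In particular, $\widehat x_m=x+uz_m$ for $m\le c/u$, with some $c>0$.

Since $E$ is rational and $z_m\in D^{-1}\mathbb Z^n$, the bounded sequence $Ez_m$ takes finitely many values. Two points of the orbit with the same image under $E$ differ by an element of $D^{-1}\mathbb Z^n\cap\mathrm{null}(A)$, in which $\Lambda$ has finite index. Therefore

$$\text{each orbit lies in finitely many cosets of the rank } r \text{ lattice }\Lambda. \tag{3.3}$$

For $r=0$ this is the finite state argument familiar from limit cycles in digital filters [13]; see also [1].

THEOREM 3.2. *Consider an admissible problem with $\widehat x_0=fl(x)$. Property* (S1) *holds if and only if all $\tau$ orbits are eventually periodic, which is always so when $r=0$. If* (S1) *fails, there are $c>0$ and $m_0$ such that, for all large $t$ in some residue class modulo $\tau$,*

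$$\max_{k\le m}\|\widehat x_k-x\|\ge c\min(um^{1/r},1)\qquad\text{for all } m\ge m_0. \tag{3.4}$$

Proof. An eventually periodic orbit is bounded, so if all orbits are of this kind, (3.2) gives (S1). An orbit that is not eventually periodic has distinct points. By (3.3), at most $C(1+\rho)^r$ of them have norm at most $\rho$, for some constant $C$. Hence $r\ge1$, and $\max_{k\le m}\|z_k\|\ge c'm^{1/r}$ for some $c'>0$ and all large $m$. By (3.2), either $\widehat x_k-x=uz_k$ for all $k\le m$, or one of these errors exceeds $\delta$ in norm. This gives (3.4), which contradicts (S1). ∎

Thus the largest error is either $O(u)$ or fails to tend to zero with $u$. In two cases we can describe the error exactly.

THEOREM 3.3. *Consider an admissible problem with $\widehat x_0=fl(x)$. Suppose that $r=1$, or that no operation in the exact sweep at $x$ has a result $\pm2^e$. For each residue $j$ one can compute $m_0$, $p\ge1$ and $\lambda\in\mathrm{null}(A)$ such that, for some $c>0$ and all large $t\equiv j$,*

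$$\widehat x_{m+p}=\widehat x_m+u\lambda,\qquad m_0\le m\le c/u .$$

*Property* (S1) *holds if and only if $\lambda=0$ for every $j$. It is therefore decidable for these problems.*

Proof. Call $(m_0,p)$ a certificate if $\lambda=z_{m_0+p}-z_{m_0}$ belongs to $\Lambda$ and

$$\operatorname{sign}(\ell(\lambda))\,\ell(z_m)>K\quad\text{for all }\ell\in\mathcal L\text{ with }\ell(\lambda)\ne0 \tag{3.5}$$

whenever $m_0\le m<m_0+p$. If $z_{m+p}=z_m+\lambda$ and (3.5) holds at $m$, then (3.5) holds at $m+p$, and $z_{m+p+1}=z_{m+1}+\lambda$ by Lemma 3.1(iii). So a certificate implies $z_{m+p}=z_m+\lambda$ for all $m\ge m_0$, and the assertions follow from (3.2) and Theorem 3.2. Certificates can be checked, and hence found by search if they exist.

If the orbit repeats a point, there is a certificate with $\lambda=0$. If $\mathcal L$ is empty, there is one by (3.3). Otherwise $r=1$ and $\|z_m\|\to\infty$. Write $\Lambda=\mathbb Z\lambda_0$ and $z_m=z_m'+k_m\lambda_0$, with $z_m'$ in a finite set of coset representatives. The integers $k_m$ have bounded increments and $|k_m|\to\infty$. Changing the sign of $\lambda_0$ if necessary, we have $k_m\to+\infty$. For all large $m$, (3.5) then holds with $\lambda$ any positive multiple of $\lambda_0$. Some representative occurs infinitely often, and two late occurrences with increasing $k_m$ give a certificate. ∎

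The case $r=1$ includes admissible problems arising from irreducible Markov chains and from the Neumann matrix of [7]. For these the error is either bounded or linear in $m$ over the stated range. It never follows the $\sqrt m$ law that independent random errors would suggest.

## 4. COMPUTING WITH ROUNDED PRODUCTS

Section 3 shows that the error behaves like a finite automaton with $r$ integer registers, in which powers of two supply sign tests. We now prove that every counter machine arises in this way.

Write $[y]$ for the integer nearest to $y$. We use this notation only when the nearest integer is unique. A *list* is a finite sequence $P=(p_1,\dots,p_k)$ of dyadic numbers, and it is *balanced* if its sum is zero. Put

$$P\langle a\rangle=\sum_i[p_ia].$$

For a balanced list this quantity consists entirely of rounding error, and it vanishes if all the $p_ia$ are integers.

LEMMA 4.1. *Let $R\ge1$ be an integer, let $L>2R^2$ be a power of two, and let $f:\{-R,\dots,R\}\to\mathbb Z$ be an odd function. One can construct a balanced list $P$, whose entries are multiples of $1/L$ of modulus at most 1, such that $P\langle a\rangle=f(a)$ for all integers $a$ with $|a|\le R$.*

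Proof. For $1\le k\le R$ let $p_k$ be the least multiple of $1/L$ that exceeds $1/(2k)$. For $1\le a\le R$,

$$\frac a{2k}<p_ka\le\frac a{2k}+\frac RL<\frac{a+1}{2k}.$$

Hence $p_ka$ is not a multiple of $1/2$. Moreover $[p_ka]=0$ for $a<k$, and $[p_kk]=1$. The integer matrix $([p_ka])$ is thus unit triangular, so there are integers $n_k$ with $f(a)=\sum_kn_k[p_ka]$ for $1\le a\le R$. Take $|n_k|$ copies of $\operatorname{sign}(n_k)p_k$ for each $k$. Balance the list with copies of $\pm1/L$, which contribute nothing since $R/L<1/2$. The remaining values of $a$ follow by oddness. ∎

Fix a machine with $r\ge1$ counters. For an integer $\Gamma\ge1$, its *run with capacity $\Gamma$* is the run frozen from the first $k$ at which $s_k$ is a halting state or $\|c_k\|>\Gamma$. We use $2r$ tests. For $1\le i\le r$, test $i$ asks whether counter $i$ is at most $0$, and test $r+i$ asks whether it is at most $\Gamma$. Test $j$ concerns counter $i(j)$ and has threshold $\Gamma_j\in\{0,\Gamma\}$.

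The control of the machine is stored in one integer,

$$\operatorname{code}(\nu,o,\sigma)=2^{2r+7}\nu+\sum_{j=1}^{2r}2^{j+6}o_j+16\sigma .$$

Here $0\le\nu\le3s_{\max}$ is a label, $o\in\{0,1\}^{2r}$ holds the answers to the tests (1 for yes), and $\sigma\in\{1,-2\}$ is a signal that starts the computation. A code divided by 16 is congruent to 1 or 6 modulo 8. It follows that a code determines $(\nu,o,\sigma)$, and that no code is zero or the negative of a code.

Let $R$ be the largest modulus of a code, and let $L>2R^2$ be a power of two. Lemma 4.1 gives balanced lists $P_0,\dots,P_r$ such that, for $\kappa=\operatorname{code}(\nu,o,\sigma)$,

$$P_0\langle\kappa\rangle=2^{2r+7}\nu^+,\qquad P_i\langle\kappa\rangle=L\Delta_i\quad(1\le i\le r),$$

with $\nu^+$ and $\Delta_i$ as follows. The functions $s^+$ and $d$ are evaluated at $s$ and $(o_1,\dots,o_r)$.

| Case | $\nu^+$ | $\Delta_i$ |
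|---|---|---|
| $\nu=0$ | $1$ | $-3$ |
| $\nu$ not divisible by 3 | $\nu+1$ | $0$ |
| $\nu=3s>0$, with $s$ halting or some $o_{r+i}=0$ | $\nu$ | $0$ |
| $\nu=3s>0$, otherwise | $3s^+-2$ | $8d_i$ |

Let $V_j$ consist of $2^{j+6}$ copies of $(-\frac34,\frac38,\frac38)$. This list is balanced, $V_j\langle0\rangle=0$, and $V_j\langle-1\rangle=2^{j+6}$. None of the lists depends on $\Gamma$ or $\sigma$. Consider the recurrence

$$\begin{aligned}
\gamma_i'&=\gamma_i+P_i\langle\kappa\rangle, &&1\le i\le r,\\
\theta_j'&=\begin{cases}-1&\text{if }\gamma_{i(j)}\ne0\text{ and }\gamma_{i(j)}<8L\Gamma_j,\\0&\text{otherwise,}\end{cases} &&1\le j\le 2r,\\
\kappa'&=P_0\langle\kappa\rangle+\sum_jV_j\langle\theta_j\rangle+16\sigma,
\end{aligned} \tag{4.1}$$

in which primes denote the next time and all variables are zero at time 0.

LEMMA 4.2. *Let $\sigma\in\{1,-2\}$, and let $(s_k,c_k)$ be the run with capacity $\Gamma$. In* (4.1)*, $\kappa$ is a code at every positive time. We have $\gamma=0$ at times 0 and 1, and*

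$$\gamma_i=L(8c_{k,i}-3)\quad\text{at times }3k+2,\ 3k+3,\ 3k+4 .$$

*If the run freezes at step $k$, all variables are constant from time $3k+4$.*

Proof. At time 1, $\kappa=\operatorname{code}(0,0,\sigma)$ and the other variables vanish. Whenever $\kappa=\operatorname{code}(\nu,o,\sigma)$ we have $\kappa'=\operatorname{code}(\nu^+,-\theta,\sigma)$. So at time 2 the label is $1=3s_0-2$ and $\gamma_i=-3L$.

Suppose that at time $3k+2$ the label is $3s_k-2$ and $\gamma_i=L(8c_{k,i}-3)$. The next two steps leave $\gamma$ unchanged. Since $0\ne L(8c-3)<8L\Gamma_j$ exactly when $c\le\Gamma_j$, the vector $-\theta$ holds the correct answers at times $3k+3$ and $3k+4$. At time $3k+4$ the code holds these answers and the label $3s_k$. If the run freezes at $k$, the next step changes nothing. Otherwise it establishes the hypothesis for $k+1$. ∎

## 5. A SYMMETRIC ITERATION MATRIX

Two obstacles separate (4.1) from a convergent iteration with a symmetric matrix. The first is that every coefficient acts in both directions. We have prepared for this by making $\kappa$ a multiple of 16 and $\gamma_i$ a multiple of $L$, so that the lists produce no error in the unwanted direction. The second is that the lists are long, whereas their part of the matrix must have small norm. We overcome this by repeating each list many times, scaled down, in an arrangement that has nearly orthogonal rows. The arrangement is a weighted variant of the finite field graphs of Erdős, Rényi, and Sós [3].

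Let $q$ be a power of two, let $\mathbb F_q$ be the field with $q$ elements, and put $\mu=q^2$. A *group* is a set of $\mu q$ components indexed by $(\alpha,\beta)\in\mathbb F_q^2\times\mathbb F_q$. The $q$ components with the same $\alpha$ are placed consecutively and form a *cell*. For $P:\mathbb F_q\to\mathbb R$ define the symmetric matrix

$$B(P)_{(\alpha,\beta),(\alpha',\beta')}=\mu^{-1}P(\alpha_1\alpha_2'+\alpha_2\alpha_1'+\beta+\beta').$$

Within each of the $\mu$ cells, every row of $B(P)$ is a permutation of $P/\mu$. We regard a list of length less than $q$ as a function on $\mathbb F_q$ by padding it with zeros, in such a way that $P(0)=0$. Then $B(P)$ has zero diagonal, because the field has characteristic 2.

LEMMA 5.1. *If the values of $P$ sum to zero, then $\|B(P)\|_2\le\|P\|_1/q$.*

Proof. Consider the inner product of rows $(\alpha,\beta)$ and $(\alpha'',\beta'')$. If $\alpha\ne\alpha''$, the two arguments of $P$ range uniformly over $\mathbb F_q^2$ as $(\alpha',\beta')$ varies, so the inner product is zero. If $\alpha=\alpha''$, it is $\mu^{-1}\sum_kP(k)P(k+\beta+\beta'')$. Summing absolute values over $\beta''$ gives $\|B(P)\|_2^2\le\|B(P)^2\|_\infty\le\|P\|_1^2/\mu$. ∎

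THEOREM 5.2. *Let a machine with $r\ge1$ counters and a power of two $\epsilon\le1/4$ be given. One can construct a dyadic symmetric matrix $F$ of some order $n_0$ with zero diagonal, a rational vector $v$ with $1<|v_i|<2$, a power of two $\omega$, and nonzero 0–1 vectors $w_1,\dots,w_r$ with disjoint supports, such that the following hold for all large $t$.*

*(i) $Fw_i=w_i$, the other $n_0-r$ eigenvalues of $F$ lie in $[-\epsilon,\epsilon]$, and $Fv=F\,fl(v)=0$.*

*(ii) Let $y_0=fl(v)$, and let $y_{m+1}$ be $v+Fy_m$ computed as in* (2.1)*. Let $(s_k,c_k)$ be the run with capacity $\Gamma=1/(16\omega u)$. Then for all $m\ge0$,*

$$\Big\|y_m-v-\omega u\sum_{i=1}^rc_{k,i}w_i\Big\|\le n_0u,\qquad k=\max\Big(0,\Big\lfloor\frac{m-2}3\Big\rfloor\Big). \tag{5.1}$$

*If this run freezes, the sequence $y_m$ is eventually constant.*

Proof. *Construction.* Take the lists of Section 4, with $L\ge16r/\epsilon$ as well as $L>2R^2$. Let $Y$ consist of 16 copies of $(4,-1,-1,-1,-1)$. Choose a power of two $q\ge2L$ that exceeds the length of every list and satisfies $\|P\|_1\le\mu/32$ for every list $P$. One more lower bound on $q$ is imposed below. Put

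$$\eta=\frac1{4L\mu},\qquad\omega=16L\mu .$$

Define a matrix $W$ of order $\mu q$ as follows. Divide its rows into $q/8$ segments of length $8\mu$, and divide the first half of its columns into $q/8$ segments of length $4\mu$. Each row in the $k$th row segment contains $\mu$ consecutive copies of

$$\eta\,(1,-\tfrac12,-\tfrac12,0)$$

in the $k$th column segment, and zeros elsewhere. Then $\|W\|_\infty=2\mu\eta$ and $\|W\|_1=8\mu\eta$, so $\|W\|_2\le1/L$.

The components are divided into groups

$$C_1,\dots,C_r,\quad T_1,\dots,T_{2r},\quad U_1,\dots,U_{2r},\quad S,\quad Z,$$

in this order, so that $n_0=(5r+2)\mu q$. The groups $C_i$, $T_j$ and $S$ will hold $\gamma_i$, $\theta_j$ and $\kappa$. The group $Z$ supplies $\sigma$, and $U_j$ serves only to make $Fv=0$. The nonzero blocks of $F$ are the following ones and their transposes:

$$F_{C_iC_i}=B((1)),\qquad F_{T_jC_{i(j)}}=W,\qquad F_{U_jC_{i(j)}}=-W,$$

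$$F_{SC_i}=B(P_i),\qquad F_{ST_j}=B(V_j),\qquad F_{SS}=B(P_0),\qquad F_{SZ}=B(Y).$$

Let $w_i$ be the indicator vector of $C_i$. Put $\chi_j=0$ for $j\le r$ and $\chi_j=1/16$ for $j>r$. The vector $v$ equals

- $3/2$ on the first half of each $C_i$ and $-3/2$ on the second half;
- $2-(\frac32+\chi_j)\eta$ on $T_j$ and on $U_j$;
- $3/2$ on $S$, and $8/7$ on $Z$.

*Proof of (i).* A block formed from a balanced list annihilates every vector that is constant on cells. The matrix $W$ annihilates every vector that is constant on the first half of the group. The block $B((1))$ averages over the cells, so it fixes the vector of ones and annihilates the restriction of $v$ to $C_i$. The contributions of $T_j$ and $U_j$ to the rows of $C_{i(j)}$ cancel in $Fv$. Hence $Fw_i=w_i$ and $Fv=0$. For large $t$, rounding $v$ changes only the constant on $Z$, so $F\,fl(v)=0$ as well.

Let $\Pi$ be the orthogonal projector onto the span of the $w_i$. The $(C_i,C_i)$ block of $F-\Pi$ is $B(P)$, where $P$ is obtained by subtracting $1/q$ from every value of the padded list $(1)$. This $P$ has sum zero and $\|P\|_1<2$. Adding the norms of all blocks and using Lemma 5.1, we find $\|F-\Pi\|_2\le8r/L+C/q$, where $C$ is determined by the lists. We take $q\ge2C/\epsilon$, and (i) follows.

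*Form of the iterates.* Let $h=2u$, the spacing of the floating point numbers in $[1,2]$. Write $fl(8/7)=\tilde v_Z+\mu h\zeta$, where $\tilde v_Z$ is a multiple of $2\mu h$ and $0\le\zeta<2$. Let $\tilde v$ be $v$ with $8/7$ replaced by $\tilde v_Z$. For large $t$, the number $8/(7\mu h)$ is an integral power of two divided by 7. So the fractional part of $\zeta$ is within $1/(2\mu)$ of $1/7$, $2/7$ or $4/7$. In these three cases $[4\zeta]-4[\zeta]$ equals $1$, $1$ and $-2$. Thus

$$Y\langle\zeta\rangle=16\sigma\quad\text{with }\sigma\in\{1,-2\}.$$

We claim that $y_m-\tilde v$ is constant on each group, with the values

$$\mu h\gamma_i\text{ on }C_i,\quad \mu h\theta_j\text{ on }T_j,\quad\mu h\phi_j\text{ on }U_j,\quad\mu h\kappa\text{ on }S,\quad\mu h\zeta\text{ on }Z. \tag{5.2}$$

Here $\gamma,\theta,\kappa$ are the variables of (4.1) at time $m$. The variable $\phi_j$ is initially 0, and $\phi_j'$ is 1 or 0 according as $\gamma_{i(j)}$ is nonzero or zero.

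The claim holds for $m=0$. Assume it for $m$. By Lemma 4.2 and the bound $\|c_k\|\le\Gamma+1$, we have $\mu h|\gamma_i|\le1/16+\omega u$. We take $t$ so large, independently of $m$, that $\Gamma$ is a positive integer and

$$\mu h|\gamma_i|\le\tfrac18,\qquad \mu hR\le\tfrac18,\qquad n_0h\le\eta/8 .$$

We also require that each $\tilde v_l$ be a multiple of $2\mu h$ and each $F_{kl}\tilde v_l$ a multiple of $2h$. For $l\in Z$ this holds by construction. For the other $l$ it holds for large $t$ because the numbers are fixed and dyadic. All components of $y_m$ then have modulus less than 2.

*The products are exact.* A component outside $Z$ is $\mu h$ times an integer of modulus less than $2^t/\mu$. An entry of $F$ is a power of two times an integer of modulus at most $L\le\mu$. Their product therefore has at most $t$ significant bits. The components in $Z$ are multiplied only by signed powers of two.

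Each product has the form $F_{kl}\tilde v_l+hf$, and we call $f$ its *offset*. We use two rules.

(a) Suppose that a product is added to a multiple of $h$, and that the exact sum has modulus in $[1,2]$. Then rounding replaces the offset $f$ by $[f]$.

(b) A multiple of $2h$ of modulus at most 4 is a floating point number.

The exact partial sums below have modulus less than 3. Each addition therefore commits an error of at most $h$, and computed partial sums stay within $\eta/8$ of exact ones.

Consider a block $B(P)$, with $P$ balanced, that acts on a group whose value in (5.2) is $\mu ha$. The exact products sum to zero over each cell, and their partial sums have modulus at most $2\|P\|_1/\mu\le1/16$. The offsets in a cell are the numbers $pa$, with $p$ in $P$. Hence, when rule (a) applies throughout, the block changes the computed sum by exactly

$$\mu h\,P\langle a\rangle . \tag{5.3}$$

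We now examine the rows of each group.

*Rows in $S$ and $Z$.* These sums start at $3/2$ and $fl(8/7)$ and involve only balanced lists, so they remain in $[1,2]$ and (5.3) applies. We have $P_i\langle\gamma_i\rangle=0$ because $L$ divides $\gamma_i$. Therefore a row in $S$ returns $3/2+\mu h\kappa'$. Since $Y\langle\kappa\rangle=0$, a row in $Z$ returns $fl(8/7)$.

*Rows in $C_i$.* The sum starts at $\pm3/2$. The diagonal block supplies $\mu$ terms $\pm3/(2\mu)+h\gamma_i$, half with each sign. They are added exactly, by (b), and the sum becomes $\pm3/2+\mu h\gamma_i$.

Next come two groups $T_j$ and the corresponding groups $U_j$. They move the exact partial sum by at most $4\|W\|_1=8/L\le1/8$, so (a) applies. Their offsets have modulus at most $1/(4L)$ and round to zero, and their remaining parts cancel. Finally the group $S$ adds $\mu hP_i\langle\kappa\rangle$, by (5.3). The row returns $\pm3/2+\mu h\gamma_i'$.

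*Rows in $T_j$.* Put $f=\gamma_{i(j)}/(4L)$, so that $|hf|\le\eta/8$. The sum starts at $2-(\frac32+\chi_j)\eta$. It first receives $\mu$ copies of the triple

$$\tfrac32\eta+hf,\qquad-\tfrac34\eta-\tfrac12hf,\qquad-\tfrac34\eta-\tfrac12hf. \tag{5.4}$$

If $\gamma_{i(j)}=0$, these additions are exact and have no net effect. Otherwise $f=2c-\frac34$, where $c$ is the value of the counter. Suppose that before some triple the sum exceeds its starting value by $he$. Since $\chi_j\eta=2h\Gamma_j$, the exact result of the first addition is

$$2+h\big(e+2(c-\Gamma_j)-\tfrac34\big).$$

If $c>\Gamma_j$ and $e=0$, this result lies above 2, where the spacing is $2h$, so $f$ is replaced by $2c$. If $c\le\Gamma_j$ and $e\le0$, it lies below 2, so $f$ is replaced by $2c-1$.

The exact results of the other two additions lie between 1 and $2-\frac34\eta+\frac1{16}\eta+\frac18\eta<2$. By (a), each of their offsets $-c+\frac38$ is replaced by $-c$. Thus, starting from $e=0$, every triple leaves $e$ unchanged if $c>\Gamma_j$, and lowers it by 1 if $c\le\Gamma_j$.

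In all cases the net change after $\mu$ triples is $\mu h\theta_j'$, and the sum is a multiple of $2h$. The remaining terms come from $S$. Their offsets $-3\kappa/4$ and $3\kappa/8$ are even integers, because 16 divides $\kappa$. By (b) these terms are added exactly, and they sum to zero.

*Rows in $U_j$.* The starting value is the same, and the triples are the negatives of (5.4). All results now lie in $[1,2]$. By (a), each triple changes the sum by $h([-f]+2[f/2])$, which is $h$ if $f=2c-\frac34$ and 0 if $f=0$. The net change is $\mu h\phi_j'$.

This proves (5.2) for all $m$. Lemma 4.2 now shows that the left side of (5.1) is at most $3L\mu h=6L\mu u\le n_0u$, and that $y_m$ is eventually constant if the run freezes. ∎

No tie occurs in this computation and every product is exact. Theorem 5.2 therefore holds for any rule for breaking ties, and with or without a fused multiply-add.

## 6. GAUSS-SEIDEL, JACOBI, AND RICHARDSON ITERATIONS

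With $F$ and $v$ from Theorem 5.2, put

$$A=\begin{bmatrix}I&-F\\-F&I\end{bmatrix},\qquad b=x=\begin{bmatrix}v\\v\end{bmatrix}. \tag{6.1}$$

This matrix is symmetric positive semidefinite, with unit diagonal and property A. It has nullity $r$, and its nonzero eigenvalues lie in $[1-\epsilon,2]$. Since $Ax=x$, the vector $x$ is the solution of minimum 2-norm. Rounding $b$ does not destroy consistency, for $A\,fl(x)=fl(b)$.

The Gauss-Seidel iteration matrix satisfies

$$G^m=\begin{bmatrix}0&F^{2m-1}\\0&F^{2m}\end{bmatrix}.$$

It is semiconvergent, and its eigenvalues other than 1 lie in $[0,\epsilon^2]$. The exact iteration from zero reaches $x$ in one sweep. Each half of a computed sweep is one step of the iteration in Theorem 5.2. So for $m\ge1$,

$$\widehat x_m=\begin{bmatrix}y_{2m-1}\\y_{2m}\end{bmatrix}\ \text{ if }\widehat x_0=fl(x),\qquad \widehat x_m=\begin{bmatrix}y_{2m-2}\\y_{2m-1}\end{bmatrix}\ \text{ if }\widehat x_0=0. \tag{6.2}$$

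For the Jacobi iteration we take $A=I-F$ and $b=x=v$ instead. Then $G=F$, and $\widehat x_m$ equals $y_m$ or $y_{m-1}$ for the two starting vectors.

THEOREM 6.1. *Let $r\ge2$, and let $\epsilon\le1/4$ be a power of two. From any two-counter machine one can construct an admissible problem for the Gauss-Seidel method with the following properties.*

*The matrix $A$ is symmetric positive semidefinite, with unit diagonal, property A, nullity $r$, and nonzero eigenvalues in $[1-\epsilon,2]$. The exact iteration from zero converges to $x$ with convergence factor $\epsilon^2$, and $1<|x_i|<2$. For all large $t$ the stored system is consistent, and the iterates computed by* (2.1)*, from either $0$ or $fl(x)$, are eventually equal to a fixed vector $\widehat x_\infty$. Moreover:*

*(a) If the machine halts, then* (S1) *holds and, for either starting vector and all large $t$,*

$$\|\widehat x_m-x\|\le nu\qquad\text{for all }m\ge t .$$

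*(b) If the machine does not halt, then $\|\widehat x_\infty-x\|\to1/16$ as $t\to\infty$ for either starting vector. For $\widehat x_0=0$,*

$$u^{-1}\min_m\|\widehat x_m-x\|\to\infty .$$

*Consequently each of* (S1), (S2), *and* (S3) *is undecidable for this class of problems. The same holds for the Jacobi method and for the Richardson method with optimal parameter, with property A omitted and convergence factor $\epsilon$.*

Proof. We first modify the machine. Add a third counter that is incremented at every step, and pass to Minsky's two-counter simulation. Make the simulating machine empty both counters before it halts, and add $r-2$ idle counters. If the original machine halts, the new one halts with all counters zero. If not, its counters are unbounded. In that case no configuration is repeated, so $\|c_k\|\to\infty$.

Apply Theorem 5.2 to the new machine. Take the direct sum of (6.1) and the system

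$$\begin{bmatrix}1&-\epsilon\\-\epsilon&1\end{bmatrix}\begin{bmatrix}\xi\\\xi'\end{bmatrix}=\tfrac32(1-\epsilon)\begin{bmatrix}1\\1\end{bmatrix}, \tag{6.3}$$

whose solution has both components equal to $3/2$. The assertions about $A$, $x$, consistency and the exact iteration follow from the discussion above.

On (6.3) a sweep consists of two steps of $\xi\mapsto fl(\frac32(1-\epsilon)+\epsilon\xi)$. This map is monotone and fixes $3/2$. Its iterates $\xi_j$ from zero are therefore nondecreasing and eventually constant. Each step commits an error of at most $u$, so

$$\big|\xi_j-\tfrac32(1-\epsilon^j)\big|\le2u. \tag{6.4}$$

The run with capacity $\Gamma$ freezes whether or not the machine halts. Hence the whole computed sequence is eventually constant.

Suppose that the machine halts. For large $t$ the capacity is never exceeded, so the counters are bounded independently of $t$. They vanish after a number of steps that is also independent of $t$. Now (a) follows from (5.1), (6.2) and (6.4).

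Suppose that the machine does not halt. The run freezes with $\|c_k\|=\Gamma+1$, and $\omega u(\Gamma+1)=1/16+\omega u$. This gives the first assertion of (b). For the second, let $H>0$. Since $\|c_k\|\to\infty$ for the unrestricted run and $\Gamma\to\infty$, (5.1) provides an $m_1$, independent of $t$, such that $\|\widehat x_m-x\|\ge Hu$ for all $m\ge m_1$ and all large $t$. For $m<m_1$, (6.4) gives $\|\widehat x_m-x\|\ge\frac32\epsilon^{2m_1}-2u$, which also exceeds $Hu$ for large $t$.

Thus (S1), (S2), and (S3) all hold if the machine halts, and all fail otherwise.

For the Jacobi method, use the direct sum of $(I-F)x=v$ and (6.3). The argument is unchanged, with one step per sweep in place of two. The extreme nonzero eigenvalues of this matrix are $1\pm\epsilon$. The optimal Richardson parameter is their mean [7, Section 6], so it equals 1 and the Richardson and Jacobi iterations coincide. ∎

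Since $(I-G)^DM^{-1}A=E$ is a nonzero projector, case (a) gives the stability bound (2.3) with $c_n=n$ after $\log_2(1/u)$ sweeps. In case (b), no constant and no stopping rule give (2.3) from $\widehat x_0=0$ for all large $t$. This agrees with (1.1), which shows that the best iterate has error $O(u\log(1/u))$. The limit $\widehat x_\infty$ also has a residual of order $u$ in both cases, by (5.1). In case (b) it is close to a solution, but not to the one that the exact iteration selects.

Even when (S1) holds, the constant in it cannot be estimated. No computable function of the data bounds $\limsup_{t\to\infty}\sup_m\|\widehat x_m-x\|/u$ for all the problems in Theorem 6.1 that satisfy (S1). By (5.1), such a function would bound the counters of a halting run. We could then decide halting by running the machine until it halts or exceeds the bound.

The same construction shows that Theorem 3.2 is sharp.

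THEOREM 6.3. *For every $r\ge1$ there are a system* (6.1) *of nullity $r$ and positive constants $c,C,m_0$ such that the Gauss-Seidel iterates from $fl(x)$ satisfy*

$$c\min(um^{1/r},1)\le\|\widehat x_m-x\|\le C\min(um^{1/r},1)$$

*for all large $t$ and all $m\ge m_0$.*

Proof. Define procedures $\mathcal P_1,\dots,\mathcal P_r$ for a machine with $r$ counters. The procedure $\mathcal P_1$ is one idle step. For $j\ge2$, $\mathcal P_j$ has two stages. While counter 1 is positive, it runs $\mathcal P_{j-1}$ and then moves one unit from counter 1 to counter $j$. It then moves the contents of counter $j$ back to counter 1, one unit at a time.

Suppose that $\mathcal P_j$ starts with $\rho\ge1$ in counter 1 and with counters $2,\dots,j$ empty. By induction it keeps the sum of the counters constant, restores their values, and takes $\Theta(\rho^{j-1})$ steps.

Let the machine repeatedly increment counter 1 and run $\mathcal P_r$. Each procedure is called from only one place, so finitely many states suffice. The sum of the counters equals $\rho$ for $\Theta(\rho^{r-1})$ steps, and hence $\|c_k\|=\Theta(k^{1/r})$. With capacity $\Gamma$ this becomes $\Theta(\min(k^{1/r},\Gamma))$. The result follows from (5.1) and (6.2). ∎

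These theorems concern a fixed system as the precision grows. The matrices are very large, the precision required depends on the machine, and the proofs use the order of summation in (2.1). For (S1) on admissible problems, Theorems 3.3 and 6.1 place the boundary of decidability exactly between nullity one and nullity two. We do not know whether (S2) and (S3) are decidable for nullity one.

## 7. A SMALL EXAMPLE

The basic mechanism, a balanced list that feeds its rounding error into null($A$), can be followed by hand. Let $J$ be the $3\times3$ matrix of ones, and take $M=I$ and

$$N=\begin{bmatrix}(I+J)/4&(3I-J)/64\\(3I-J)/64&I/4\end{bmatrix},\qquad b=(0,0,0,1,1,1)^T,\qquad x=(\tfrac54,\tfrac54,\tfrac54,\tfrac43,\tfrac43,\tfrac43)^T .$$

The symmetric matrix $A=I-N$ has a simple eigenvalue 0, and its other eigenvalues are $\frac34$ and $\frac34\pm\frac3{64}$. Let $t\ge8$, $h=2u$ and $\widehat x_0=fl(x)$. The data are stored exactly and all products are exact.

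Suppose that the first three components of an iterate equal $a\in[\frac98,\frac{21}{16}]$, and that the last three are within $3h$ of $4/3$. Each of the last three rows commits four errors of at most $h/2$. Its result is within $\frac34h+2h<3h$ of $4/3$.

In each of the first three rows, the first three terms sum to exactly $a$. Indeed, the only inexact intermediate value is $3a/4<1$, whose error is at most $h/4$ and is removed by the next rounding. The remaining terms are $2hf_1$, $-hf_2$ and $-hf_3$ in some order, where each $f_i$ is within $3/64$ of $f=2^{t-5}/3$. Both $f$ and $2f$ are at distance $1/6$ from the nearest half-integer, and the partial sums stay in $[1,2]$. The row therefore returns

$$a+h([2f]-2[f])=a+(-1)^{t+1}h .$$

By induction, the first three components of $\widehat x_m$ are exactly

$$\tfrac54+(-1)^{t+1}\,2mu,\qquad 0\le m\le\frac1{32u}.$$

They rise by one unit in the last place at every iteration in IEEE double precision, and fall by one unit in single precision. The linear growth allowed by (1.1) thus occurs although the ratio of the extreme nonzero eigenvalues of $A$ is only $17/15$.
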